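\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{The sample complexity of the stochastic multi-gradient algorithm for convex multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Problems with several conflicting objectives, each known only through samples, are often solved by the stochastic multi-gradient (SMG) method. Liu and Vicente proved rates $\Oh(1/k)$ and $\Oh(1/\sqrt{k})$ for it in the strongly convex and convex cases. These rates rest on a Lipschitz assumption on the weights that fails in general, concern a quantity that may be negative, and correspond to $\Oh(\eps^{-3})$ and $\Oh(\eps^{-4})$ samples.

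We bound the Pareto gap of the last iterate with no assumption on the weights. Under strong convexity, the same stepsizes and batch sizes give the rate $\Oh(1/k^2)$ and almost sure convergence to a Pareto point. Other schedules reduce the number of samples to $\Oh(\eps^{-1})$ in the strongly convex case and $\Oh(\eps^{-3})$ in the convex case. Constraints, if present, are placed inside the subproblem, since we show that projecting afterwards can fail even with exact gradients.

The leading terms of both sample bounds are optimal for the method, in every problem parameter, among all predetermined stepsizes and batch sizes, however long the steps. The hard problems have two objectives and an exactly unbiased multi-gradient. For stepsizes in the usual range, the lower bounds extend to adaptive schedules, averaged iterates, and independent noise in the objectives.
\end{abstract}

\section{Introduction}

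Multi-objective optimization (MOO) deals with decisions that are judged by several criteria at once. In learning, finance, and logistics these criteria are often expected values, which leads to the problem
\begin{equation}\label{problem}
\begin{array}{rl}
\min & F(x)=(f_1(x),\ldots,f_m(x))^\top\\[0.5ex]
\text{s.t.} & x\in\X,
\end{array}
\end{equation}
where $\X\subseteq\R^n$ is nonempty, closed, and convex, and the gradients of the $f_i$ can only be sampled. A point $x\in\X$ is a \emph{Pareto minimizer} (or weakly efficient) if no $y\in\X$ satisfies $F(y)<F(x)$ componentwise. It is a \emph{strict Pareto minimizer} (or efficient) if no $y\in\X$ satisfies $F(y)\le F(x)$ and $F(y)\neq F(x)$. We measure accuracy by the \emph{Pareto gap}
\begin{equation}\label{gap}
u(x)\;=\;\sup_{y\in\X}\varphi(x,y),\qquad \varphi(x,y)\;=\;\min_{1\le i\le m}\{f_i(x)-f_i(y)\},
\end{equation}
the largest amount by which all objectives can be improved together. For $m=1$ this is the usual optimality gap.

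Throughout, $L$ is a Lipschitz constant of the gradients, $c$ a strong convexity constant, $\kappa=L/c$, $\sigma^2$ a bound on the variance of one sample, and $\Theta$ a bound on the diameter of $\X$. We write $S(x,\lambda)=\sum_i\lambda_if_i(x)$ for $\lambda$ in the simplex $\Delta^m$.

\subsection{Deterministic multi-objective optimization}

The multi-gradient method~\cite{Desideri,FliegeSvaiter} moves against the shortest convex combination of the gradients. Its rates were studied in~\cite{FliegeVazVicente}. Gra\~na Drummond and Iusem~\cite{DrummondIusem} treated constraints by including them in the subproblem that defines the step. Tanabe, Fukuda, and Yamashita studied the merit function~\eqref{gap} in~\cite{TanabeMerit}. They showed in~\cite{TanabeRates} that the proximal gradient method with exact gradients reduces it at the rate $\Oh(1/k)$ for convex objectives, and linearly for strongly convex ones. Inexact gradients are harder to handle than for $m=1$, because the multi-gradient is in general only H\"older continuous, with exponent $1/2$~\cite{Svaiter}.

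\subsection{Stochastic multi-objective optimization}

\subsubsection{Single objective}\label{sec:single}

Up to lower order terms, stochastic gradient methods reach an expected gap $\eps$ with $\Oh(\sigma^2/(c\eps))$ samples under strong convexity and $\Oh(\sigma^2\Theta^2/\eps^2)$ samples under convexity~\cite{Lan}. Applied to $S(\cdot,\lambda)$ with $\lambda$ fixed in advance, they give the same bounds for~\eqref{gap}. We borrow two tools from this literature: geometrically growing batches~\cite{Byrd,FriedlanderSchmidt}, and the control of accumulated gradient errors through the distance to a reference point~\cite{SchmidtLeRouxBach}. It is also known that predetermined steps much longer than $1/L$ can accelerate gradient descent~\cite{AltschulerParrilo}, so a lower bound over all schedules has to account for such steps.

\subsubsection{Multiple objectives}

The stochastic multi-gradient (SMG) method~\cite{Mercier} needs no weights in advance. It computes the shortest convex combination $g^k$ of the sampled gradients, which is in general a biased estimate of the true multi-gradient. Liu and Vicente~\cite{LiuVicente} analyzed the update
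\begin{equation}\label{projected}
x_{k+1}\;=\;P_\X(x_k-\alpha_kg^k)
\end{equation}
on a bounded set, where $P_\X$ is the projection. For strongly convex objectives and $\alpha_k=2/(c(k+1))$, their Theorem~5.1 states that, for any $y\in\X$,
\begin{equation}\label{LV}
\min_{1\le j\le k}\E[S(x_j,\lambda_j)]-\E[S(y,\bar\lambda_k)]\;\le\;\Oh(1/k),
\qquad \bar\lambda_k=\sum_{j=1}^k\frac{2j}{k(k+1)}\lambda_j,
\end{equation}
where $\lambda_j$ are the weights of the true multi-gradient at $x_j$. Their Theorem~5.3 is an $\Oh(1/\sqrt k)$ analogue for convex objectives. Their Theorem~5.2 gives $\E[\|x_k-x_*\|^2]=\Oh(1/k)$, provided that $\lambda_k$ converges and that the corresponding Pareto point $x_*$ satisfies $\nabla_xS(x_*,\lambda_k)^\top(x_k-x_*)\ge0$ for all $k$. All three theorems assume that the weights are Lipschitz in the gradients. They also require gradient errors of order $\alpha_k$, obtained from batches of size proportional to $\alpha_k^{-2}$. Accuracy $\eps$ then costs $\Oh(\eps^{-3})$ samples in the strongly convex case and $\Oh(\eps^{-4})$ in the convex case.

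Zhou et al.~\cite{Zhou} showed that the Lipschitz assumption fails in general, and that SMG with a fixed batch need not converge. Chen et al.~\cite{ChenThreeWay} used H\"older continuity instead to obtain stationarity rates without constraints. The best such rate that we know is due to Chen~\cite{Chen2026}: $\tilde\Oh(\eps^{-2})$ samples suffice for the true multi-gradient at a randomly chosen iterate to have mean squared norm at most $\eps$. That result does not use convexity. Translated to~\eqref{gap}, it gives $\tilde\Oh(\eps^{-2})$ samples for strongly convex objectives, and $\tilde\Oh(\eps^{-4})$ for convex ones when $y$ is kept at a bounded distance. Further stationarity results concern adaptive directions~\cite{HuangChen}, adaptive batches~\cite{Yang}, and constrained sample average approximations~\cite{LiWangChen}.

Another line of work changes the direction in order to reduce its bias, by averaging the weights~\cite{Zhou}, tracking the gradients~\cite{Fernando}, or sampling twice~\cite{ChenThreeWay}. These are different algorithms and are not our subject. For SMG itself, we are not aware of matching upper and lower sample bounds in the convex or strongly convex case.

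\subsection{Contributions of this paper}

We determine how many samples SMG needs to make the expected Pareto gap of its last iterate at most $\eps$. Table~\ref{table} shows the leading terms, and Theorem~\ref{th:main} is the precise statement.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
 & Guarantee & Strongly convex & Convex\\
\midrule
Liu and Vicente~\cite{LiuVicente} & quantity of type~\eqref{LV} & $\Oh(\eps^{-3})$ & $\Oh(\eps^{-4})$\\
Deduced from Chen~\cite{Chen2026} & random iterate, $\X=\R^n$ & $\tilde\Oh(\eps^{-2})$ & $\tilde\Oh(\eps^{-4})$\\
Corollary~\ref{cor:samples} & last iterate & $\Oh(\kappa\sigma^2/(c\eps))$ & $\Oh(L\sigma^2\Theta^4/\eps^3)$\\
Theorem~\ref{th:variance} & last iterate, any schedule & $\Omega(\kappa\sigma^2/(c\eps))$ & $\Omega(L\sigma^2\Theta^4/\eps^3)$\\
\bottomrule
\end{tabular}
\caption{Number of samples used by the SMG method to reach accuracy $\eps$.}\label{table}
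\end{table}

We first show that~\eqref{LV} does not imply approximate Pareto optimality. The update~\eqref{projected} can keep a constant Pareto gap with exact gradients and any stepsizes. We therefore place the constraint in the subproblem, as in~\cite{DrummondIusem}. The step is unchanged whenever the projection in~\eqref{projected} is inactive, and in particular when $\X=\R^n$.

We then remove all three assumptions on the weights. In the strongly convex case, with the stepsizes and batch sizes of~\cite{LiuVicente}, the iterates converge almost surely to a strict Pareto minimizer $x_*$. Both $\E[u(x_k)]$ and $\E[\|x_k-x_*\|^2]$ are $\Oh(1/k^2)$, and $\X$ may be unbounded. In the convex case the last iterate attains the rate $\Oh(1/k)$.

Finally, we prove two lower bounds, each valid for both versions of the step. The first exploits the bias and allows adaptive schedules. The second allows arbitrary predetermined stepsizes and involves no bias at all. In it, the noise raises one objective while a second, nearly flat, objective keeps the common descent direction too short to undo the increase. Compared with a fixed weighted sum, SMG thus needs $\kappa$ times more samples in the strongly convex case and $L\Theta^2/\eps$ times more in the convex case, in the worst case and up to constants.

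\subsection{Organization of this paper}

Section~\ref{sec:gap} discusses the Pareto gap and gives the counterexample for~\eqref{projected}. The algorithm is stated in Section~\ref{sec:method}. Section~\ref{sec:rates} contains the convergence rates and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusions} describes the scope of the results and what remains open.

\section{Pareto gap and projected multi-gradient step in the deterministic case}\label{sec:gap}

The function $u$ is nonnegative on $\X$ and vanishes exactly at the Pareto minimizers. As a supremum of continuous functions, it is lower semicontinuous.

Let $\lambda(x)$ minimize $\|\nabla_xS(x,\lambda)\|$ over $\Delta^m$, and let $d(x)=\nabla_xS(x,\lambda(x))$ be the multi-gradient. Since $d(x)$ is the projection of the origin onto the convex hull of the gradients,
\begin{equation}\label{minnorm}
\nabla f_i(x)^\top d(x)\;\ge\;\|d(x)\|^2,\qquad\text{with equality if }\lambda_i(x)>0.
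\end{equation}
If the objectives are strongly convex with constant $c>0$, then so is $S(\cdot,\lambda(x))$, and
\begin{equation}\label{gapgrad}
u(x)\;\le\;\sup_{y\in\X}\{S(x,\lambda(x))-S(y,\lambda(x))\}\;\le\;\frac{\|d(x)\|^2}{2c}\;\le\;\frac{\|\nabla f_1(x)\|^2}{2c}.
\end{equation}
When $\X=\R^n$, taking $y=x-d(x)/L$ in~\eqref{gap} and using~\eqref{minnorm} gives the converse bound
\begin{equation}\label{gradgap}
\|d(x)\|^2\;\le\;2L\,u(x).
\end{equation}

Inequality~\eqref{minnorm} makes $-d(x)$ a common descent direction. A projection can destroy this property, and convergence with it.

\begin{proposition}[\textbf{failure of the projected step}]\label{prop:cycle}
There are three strongly convex quadratics on $\R^6$, a compact convex set $\X$, and $x_0\in\X$ such that, for any positive stepsizes, the iterates $x_{k+1}=P_\X(x_k-\alpha_kd(x_k))$ satisfy $u(x_k)\ge1/28$ for all $k$.
\end{proposition}

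\begin{proof}
Identify $\R^6$ with $\mathbb{C}^3$, with inner product $\operatorname{Re}(x^*y)$. For $x=(x^1,x^2,x^3)$ and $j=1,2,3$, let
\[
f_j(x)=\tfrac12x^*Qx-\operatorname{Re}\big(\bar a_j(x^1+x^2+x^3)\big),\quad a_j=4e^{2\pi\iu j/3},\quad
Q=\begin{pmatrix}1&1+\iu&1+2\iu\\1-\iu&8&0\\1-2\iu&0&8\end{pmatrix}.
\]
The Hermitian matrix $Q$ is positive definite, because the Schur complement of its lower block is $1-2/8-5/8>0$. The gradients are $\nabla f_j(x)=Qx-a_j(1,1,1)$. Let $\X=\{|x^1|\le1,\ |x^2|\le1,\ x^3=0\}$ and $x_0=(1,0,0)$.

Consider $x=(\zeta,0,0)$ with $|\zeta|=1$. The convex hull of the gradients consists of the vectors $\zeta(1,1-\iu,1-2\iu)-a(1,1,1)$, with $a$ in the triangle with vertices $a_j$. Over all $a\in\mathbb{C}$, the norm is smallest at $a=(1-\iu)\zeta$. This point belongs to the triangle, which contains the disk of radius $2$ about the origin. Hence
\[
d(x)=\zeta(\iu,0,-\iu),\qquad P_\X(x-\alpha d(x))=\Big(\zeta\,\frac{1-\iu\alpha}{\sqrt{1+\alpha^2}},\,0,\,0\Big),
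\]
and every iterate has the form $(\zeta,0,0)$ with $|\zeta|=1$.

At such a point let $p=-(1+\iu)\zeta\,(1,-1,0)$ and $y=x+p/14$. Then $|y^1|^2=170/196$ and $|y^2|^2=2/196$, so $y\in\X$. The entries of $p$ sum to zero, $\operatorname{Re}(p^*Qx)=-1$, and $p^*Qp=14$. Therefore $f_j(y)-f_j(x)=-1/14+7/14^2=-1/28$ for each $j$.
\end{proof}

Along this run the gradients are exact, and the weights are the barycentric coordinates of $(1-\iu)\zeta$. The weights are thus affine in $x_k$ and, as $Q$ is invertible, Lipschitz in the gradients. So the bound~\eqref{LV} applies to a run that never approaches the Pareto set.

\section{The stochastic multi-gradient method}\label{sec:method}

One sample is an independent copy of a random variable $w$, and it provides estimates $g_i(x,w)$ of all $m$ gradients. At iteration $k$, let $g_i^k$ be the average of $g_i(x_k,w)$ over $b_k$ fresh samples. The next iterate is
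\begin{equation}\label{step}
x_{k+1}\;=\;\argmin_{y\in\X}\Big\{\psi_k(y)+\frac{\|y-x_k\|^2}{2\alpha_k}\Big\},\qquad \psi_k(y)=\max_{1\le i\le m}(g_i^k)^\top(y-x_k).
\end{equation}

\begin{algorithm}[H]
\caption{SMG algorithm with the constraint in the subproblem}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0\in\X$, stepsizes $\alpha_k>0$, and integer batch sizes $b_k\ge1$.
\For{$k=0,1,\ldots$}
\State Draw $b_k$ samples and form the averages $g_1^k,\ldots,g_m^k$.
\State Obtain $x_{k+1}$ from~\eqref{step}.
\EndFor
\end{algorithmic}
\end{algorithm}

Without the constraint, the solution of~\eqref{step} is $x_k-\alpha_kg^k$, where $g^k$ is the shortest convex combination of the $g_i^k$~\cite{FliegeSvaiter}. Hence~\eqref{step} and~\eqref{projected} agree whenever $x_k-\alpha_kg^k\in\X$. Otherwise~\eqref{step} is still a projected step along a convex combination of the $g_i^k$, but the weights depend on $\X$ and take more work to compute.

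We call $\{(\alpha_k,b_k)\}$ a \emph{schedule}. Schedules are deterministic except in Theorem~\ref{th:bias}. A run of $T$ iterations uses $N=\sum_{k<T}b_k$ samples.

With $s_k=x_{k+1}-x_k$, the optimality condition for~\eqref{step} is
\begin{equation}\label{VI}
\psi_k(x_{k+1})\;\le\;\psi_k(y)+\frac{1}{\alpha_k}s_k^\top(y-x_{k+1}),\qquad\forall y\in\X.
\end{equation}
The choice $y=x_k$ gives $(g_i^k)^\top s_k\le-\|s_k\|^2/\alpha_k$ for every $i$, and so
\begin{equation}\label{steplength}
\|s_k\|\;\le\;\alpha_k\min_{1\le i\le m}\|g_i^k\|.
\end{equation}
The update~\eqref{projected} also satisfies~\eqref{steplength}, since projections are nonexpansive.

\section{Convergence rates for the last iterate}\label{sec:rates}

The following assumptions are common to the strongly convex and convex cases.

\begin{assumption}[\textbf{smoothness and convexity}]\label{ass:f}
There are constants $L>0$ and $c\in[0,L]$ such that each $f_i:\R^n\to\R$ has an $L$-Lipschitz gradient and satisfies
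\[
f_i(y)\;\ge\;f_i(x)+\nabla f_i(x)^\top(y-x)+\frac c2\|y-x\|^2,\qquad\forall x,y\in\R^n.
\]
\end{assumption}

\begin{assumption}[\textbf{unbiased samples with bounded variance}]\label{ass:g}
There is $\sigma>0$ such that, for all $x\in\X$, one has $\E[g_i(x,w)]=\nabla f_i(x)$ for each $i$, and $\sum_{i=1}^m\E[\|g_i(x,w)-\nabla f_i(x)\|^2]\le\sigma^2$.
\end{assumption}

The errors in different objectives may be dependent. Define
\[
\delta_k=\max_{1\le i\le m}\|g_i^k-\nabla f_i(x_k)\|,\qquad D_k=\max_{1\le i\le m}\{f_i(x_{k+1})-f_i(x_k)\}.
\]
In this section, Assumption~\ref{ass:g} is used only through the bound $\E[\delta_k^2]\le\sigma^2/b_k$.

Our analysis follows $\varphi(x_k,y)$ directly and never compares the sampled weights with the true ones. The next lemma holds for every realization of the samples. For $\X=\R^n$, an inequality like~\eqref{rise} appears in~\cite[Eq.~(19)]{Chen2026}, and a contraction like~\eqref{contract}, with a weaker factor, can be deduced from~\cite[Eq.~(20)]{Chen2026} and~\eqref{gapgrad}.

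\begin{lemma}[\textbf{one iteration}]\label{lem:step}
Let Assumption~\ref{ass:f} hold and $\alpha_k\le1/(2L)$. Then
\begin{equation}\label{rise}
D_k\;\le\;\tfrac13\alpha_k\delta_k^2
\end{equation}
and, for all $y\in\X$,
\begin{equation}\label{fejer}
\|x_{k+1}-y\|^2+2\alpha_k\varphi(x_{k+1},y)\;\le\;\big(\|x_k-y\|+\sqrt2\,\alpha_k\delta_k\big)^2.
\end{equation}
If $c>0$, then also
\begin{equation}\label{contract}
u(x_{k+1})\;\le\;\big(1-\tfrac54c\alpha_k\big)u(x_k)+11\,\alpha_k\delta_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Omit the index $k$ from $\alpha,\delta,s,\psi,D$. Fix $y\in\X$ and $t\in[0,1]$, and let $r=\|y-x_k\|$. Smoothness, with $L/2\le1/(4\alpha)$, and convexity give
\[
D\le\psi(x_{k+1})+\delta\|s\|+\frac{\|s\|^2}{4\alpha},\qquad
\psi(y)\le-\varphi(x_k,y)-\frac c2r^2+\delta r.
\]
Condition~\eqref{VI} at the point $x_k+t(y-x_k)$ reads $\psi(x_{k+1})\le t\psi(y)+\big(t\,s^\top(y-x_k)-\|s\|^2\big)/\alpha$. Together these yield
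\begin{equation}\label{master}
D\;\le\;-t\varphi(x_k,y)-\frac{tc}{2}r^2+t\delta r+\frac t\alpha s^\top(y-x_k)+\delta\|s\|-\frac{3\|s\|^2}{4\alpha}.
\end{equation}
We will also use
\begin{equation}\label{shift}
\varphi(x_{k+1},y)\;\le\;\varphi(x_k,y)+D.
\end{equation}

For $t=0$, maximizing the right-hand side of~\eqref{master} over $\|s\|$ gives~\eqref{rise}.

For $t=1$, substitute $2s^\top(y-x_k)=r^2+\|s\|^2-\|x_{k+1}-y\|^2$ and use $\delta\|s\|-\|s\|^2/(4\alpha)\le\alpha\delta^2$. With~\eqref{shift}, the left-hand side of~\eqref{fejer} is then at most $r^2+2\alpha\delta r+2\alpha^2\delta^2\le(r+\sqrt2\alpha\delta)^2$.

Finally, take $t=5c\alpha/4\le5/8$ and put $R=tr/\alpha=5cr/4$. Since $(R+\delta)\|s\|-3\|s\|^2/(4\alpha)\le\alpha(R+\delta)^2/3$, inequality~\eqref{master} implies
\[
D+t\varphi(x_k,y)\le\alpha\Big(-\frac{2R^2}{5}+R\delta+\frac{(R+\delta)^2}{3}\Big)
=\alpha\Big(-\frac{R^2}{15}+\frac{5R\delta}{3}+\frac{\delta^2}{3}\Big)\le\frac{43}{4}\alpha\delta^2.
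\]
By~\eqref{shift}, $\varphi(x_{k+1},y)\le(1-t)\varphi(x_k,y)+11\alpha\delta^2$. Taking the supremum over $y$ proves~\eqref{contract}.
\end{proof}

\subsection{The strongly convex case}

The limit of the iterates is random and not known in advance. We therefore show that they form a Cauchy sequence: when the gap is small and no objective can rise by much, strong convexity leaves little room to move.

\begin{theorem}[\textbf{convergence under strong convexity}]\label{th:sc}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold with $c>0$, and let $\alpha_k\le1/(2L)$ for $k\ge k_0$. Then the iterates of Algorithm~\ref{alg} have $\E[u(x_k)]<\infty$ for all $k$, and
\begin{equation}\label{screc}
\E[u(x_{k+1})]\;\le\;\big(1-\tfrac54c\alpha_k\big)\E[u(x_k)]+11\sigma^2\frac{\alpha_k}{b_k},\qquad k\ge k_0.
\end{equation}
If moreover $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k/b_k<\infty$, then $x_k$ converges almost surely to a random strict Pareto minimizer $x_*$, and
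\begin{equation}\label{scdist}
\E[\|x_k-x_*\|^2]\;\le\;\frac8c\,\E[u(x_k)]+\frac{4\sigma^2}{3c}\sum_{j\ge k}\frac{\alpha_j}{b_j},\qquad k\ge k_0.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{steplength}, $\|s_k\|\le\alpha_k(\|\nabla f_1(x_k)\|+\delta_k)$. As $\nabla f_1$ is Lipschitz, induction gives $\E[\|x_k\|^2]<\infty$, and then~\eqref{gapgrad} gives $\E[u(x_k)]<\infty$. Inequality~\eqref{screc} is the expectation of~\eqref{contract}.

Suppose that $x,y\in\X$ and $f_i(y)\le f_i(x)+R$ for all $i$. By strong convexity,
\[
f_i\big(\tfrac12(x+y)\big)\;\le\;f_i(x)+\frac R2-\frac c8\|x-y\|^2\qquad\text{for all }i.
\]
Using this midpoint in~\eqref{gap}, we obtain
\begin{equation}\label{midpoint}
c\|x-y\|^2\;\le\;8u(x)+4R.
\end{equation}

Let $V_k=\sum_{j\ge k}\alpha_j\delta_j^2$. Under the additional conditions, $\E[V_k]\le\sigma^2\sum_{j\ge k}\alpha_j/b_j<\infty$, so $V_k\to0$ almost surely. For $k>l\ge k_0$, inequality~\eqref{contract} gives
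\[
u(x_k)\;\le\;u(x_l)\prod_{j=l}^{k-1}\big(1-\tfrac54c\alpha_j\big)+11V_l.
\]
Letting $k\to\infty$ and then $l\to\infty$ shows that $u(x_k)\to0$ almost surely. By~\eqref{rise}, $f_i(x_j)\le f_i(x_k)+V_k/3$ for all $i$ and all $j\ge k\ge k_0$. Hence~\eqref{midpoint} yields
\[
c\,\sup_{j\ge k}\|x_j-x_k\|^2\;\le\;8u(x_k)+\tfrac43V_k.
\]
The iterates are thus almost surely Cauchy, with a limit $x_*\in\X$, and~\eqref{scdist} follows by taking expectations. Lower semicontinuity gives $u(x_*)=0$. If $y\in\X$ and $F(y)\le F(x_*)$, then~\eqref{midpoint} with $R=0$ forces $y=x_*$. So $x_*$ is a strict Pareto minimizer.
\end{proof}

We now specialize to the stepsizes in~\eqref{LV}.

\begin{theorem}[\textbf{rates for diminishing stepsizes}]\label{th:dim}
Let Assumption~\ref{ass:f} hold with $c>0$, and let $\alpha_k=2/(c(k+1))$. Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{ass:g} holds and $b_k\ge b(k+1)^q$ for some $b>0$ and $q\in(0,2]$; or
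\item[(b)] $\X$ is bounded and the $g_i^k$ are any estimates with $\E[\delta_k]=\Oh(\alpha_k)$ and $\sup_k\E[\delta_k^2]<\infty$, in which case set $q=1$.
\end{itemize}
Then the iterates~\eqref{step} converge almost surely to a strict Pareto minimizer $x_*$, and
\[
\E[u(x_k)]=\Oh(k^{-q}),\qquad\E[\|x_k-x_*\|^2]=\Oh(k^{-q}).
\]
\end{theorem}

\begin{proof}
Let $k_0=\lceil4\kappa\rceil$, so that $\alpha_k\le1/(2L)$ for $k\ge k_0$, and write $U_k=\E[u(x_k)]$.

(a) With $C_0=22\sigma^2/(cb)$, inequality~\eqref{screc} implies
\begin{equation}\label{chung}
U_{k+1}\;\le\;\Big(1-\frac{5}{2(k+1)}\Big)U_k+\frac{C_0}{(k+1)^{q+1}},\qquad k\ge k_0.
\end{equation}
Let $C=\max\{2C_0,k_0^qU_{k_0}\}$, and note that $1-2/(k+1)\le(k/(k+1))^q$. If $U_k\le Ck^{-q}$, then
\[
U_{k+1}\;\le\;\frac{C}{(k+1)^q}-\frac{C}{2(k+1)k^q}+\frac{C_0}{(k+1)^{q+1}}\;\le\;\frac{C}{(k+1)^q}.
\]
So $U_k\le Ck^{-q}$ for all $k\ge k_0$. Since $\sum_{j\ge k}\alpha_j/b_j=\Oh(k^{-q})$, Theorem~\ref{th:sc} gives the remaining claims.

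(b) Let $G$ bound all $\|\nabla f_i\|$ on $\X$, and put $e_k=11G\alpha_k\delta_k+2L\alpha_k^2\delta_k^2$. We claim that, for $k\ge k_0$,
\begin{equation}\label{firstmoment}
D_k\le e_k,\qquad u(x_{k+1})\le\big(1-\tfrac54c\alpha_k\big)u(x_k)+e_k.
\end{equation}
If $\delta_k\le G$, this follows from~\eqref{rise} and~\eqref{contract}. If $\delta_k>G$, then $\|s_k\|\le2\alpha_k\delta_k$ by~\eqref{steplength}, and smoothness gives $D_k\le2G\alpha_k\delta_k+2L\alpha_k^2\delta_k^2$. In addition, $u(x_{k+1})\le u(x_k)+D_k$ by~\eqref{shift}, and $\frac54c\alpha_ku(x_k)\le\frac58\alpha_kG^2\le G\alpha_k\delta_k$ by~\eqref{gapgrad}. This proves~\eqref{firstmoment}.

Since $\E[e_k]=\Oh(k^{-2})$, inequality~\eqref{chung} holds with $q=1$ and some $C_0$, and thus $U_k=\Oh(1/k)$. The Cauchy argument of Theorem~\ref{th:sc} applies with~\eqref{firstmoment} in place of~\eqref{rise} and~\eqref{contract}. It gives convergence to a strict Pareto minimizer and $c\,\E[\|x_k-x_*\|^2]\le8U_k+4\sum_{j\ge k}\E[e_j]=\Oh(1/k)$.
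\end{proof}

On a bounded set, the moment conditions in (b) follow from~\cite[Assumption~5.2]{LiuVicente}. Part (b) therefore obtains the rate of~\cite[Theorem~5.2]{LiuVicente} under the same noise hypothesis and with no assumption on the weights.

The batches proposed in~\cite[Section~5.3]{LiuVicente} correspond to $q=2$ in (a), and they give $\Oh(1/k^2)$. For $\X=\R^n$ this also improves~\eqref{LV} itself. By~\eqref{gapgrad} and~\eqref{gradgap}, its left-hand side is at most $\kappa\sum_{j=1}^k\frac{2j}{k(k+1)}U_j=\Oh(k^{-2}\log k)$.

\subsection{The convex case}

Without strong convexity we use~\eqref{fejer} over a window of iterations. The resulting bound holds for all $y$ at once, so the supremum in~\eqref{gap} can be taken inside the expectation.

\begin{theorem}[\textbf{last iterate under convexity}]\label{th:convex}
Let Assumption~\ref{ass:f} hold, let $0\le l<k$, and let $\alpha_j\le1/(2L)$ for $l\le j<k$. For every realization and every $y\in\X$, the iterates of Algorithm~\ref{alg} satisfy
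\begin{equation}\label{pathwise}
\varphi(x_k,y)\;\le\;\frac{\|x_l-y\|^2}{\sum_{j=l}^{k-1}\alpha_j}+3\sum_{j=l}^{k-1}\alpha_j\delta_j^2.
\end{equation}
If Assumption~\ref{ass:g} also holds and $\X$ has diameter at most $\Theta$, then
\begin{equation}\label{convexrate}
\E[u(x_k)]\;\le\;\frac{\Theta^2}{\sum_{j=l}^{k-1}\alpha_j}+3\sigma^2\sum_{j=l}^{k-1}\frac{\alpha_j}{b_j}.
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

The convex schedule of~\cite{LiuVicente} has $\alpha_j$ of order $j^{-1/2}$ and $b_j$ of order $j$. For it, the choice $l=\lfloor k/2\rfloor$ gives $\E[u(x_k)]=\Oh(1/\sqrt k)$. If $\X$ is unbounded,~\eqref{convexrate} still holds with $l=0$ when the supremum in~\eqref{gap} is restricted to $\|y-x_0\|\le\Theta$.

\subsection{Choosing the batch sizes}

A constant stepsize makes better use of the samples. Neither of the following schedules depends on the target accuracy.

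\begin{corollary}[\textbf{number of samples}]\label{cor:samples}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold, and run Algorithm~\ref{alg} with $\alpha_k=1/(2L)$.
\begin{itemize}
\item[(a)] Let $c>0$, $u(x_0)\le\bar u$, and $0<\eps<\bar u$. Set $\eps_k=\bar u(1-\frac1{2\kappa})^k$ and $b_k=\lceil44\sigma^2/(c\eps_k)\rceil$. Then $\E[u(x_k)]\le\eps_k$, and accuracy $\eps$ is reached with
\[
N\;\le\;\frac{88\,\kappa\sigma^2}{c\eps}+\Big\lceil2\kappa\log\frac{\bar u}{\eps}\Big\rceil.
\]
\item[(b)] Let $\X$ have diameter at most $\Theta$, and let $0<\eps\le L\Theta^2$. Set $b_k=\lceil\sigma^2(k+1)^2/(L\Theta)^2\rceil$. Then $\E[u(x_k)]\le7L\Theta^2/k$ for $k\ge1$, and accuracy $\eps$ is reached with
\[
N\;\le\;\frac{512\,L\sigma^2\Theta^4}{\eps^3}+\frac{8L\Theta^2}{\eps}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) If $\E[u(x_k)]\le\eps_k$, then~\eqref{screc} gives $\E[u(x_{k+1})]\le(1-\frac5{8\kappa}+\frac1{8\kappa})\eps_k=\eps_{k+1}$. Let $T$ be the first index with $\eps_T\le\eps$. Then $T\le\lceil2\kappa\log(\bar u/\eps)\rceil$ and $\sum_{k<T}1/\eps_k\le2\kappa/\eps_{T-1}\le2\kappa/\eps$. Summing the $b_k$ gives the bound.

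(b) Take $l=\lfloor k/2\rfloor$ in~\eqref{convexrate}. The first term is at most $4L\Theta^2/k$. The second is at most $3L\Theta^2/k$, because $\sum_{j\ge l}(j+1)^{-2}\le1/(l+\frac12)\le2/k$. It remains to take $T=\lceil7L\Theta^2/\eps\rceil\le8L\Theta^2/\eps$ and to note that $N\le T+\sigma^2T^3/(L\Theta)^2$.
\end{proof}

\section{Lower bounds for the stochastic multi-gradient method}\label{sec:lower}

The leading terms in Corollary~\ref{cor:samples} exceed those of Subsection~\ref{sec:single} by the factors $\kappa$ and $L\Theta^2/\eps$. We show that no schedule removes these factors. Theorems~\ref{th:bias} and~\ref{th:variance} hold both for Algorithm~\ref{alg} and for the update~\eqref{projected}. Two devices in the proofs are familiar from the lower bounds of Arjevani et al.~\cite{Arjevani}: gradients multiplied by a Bernoulli variable, and noise that depends on the last nonzero coordinate of the iterate.

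We treat the two cases together. Fix $L$, $c$, $\sigma$, an accuracy $\eps>0$, and, if $c=0$, a diameter $\Theta$. Define
\begin{equation}\label{params}
\rho=\begin{cases}\sqrt{8\eps/c}&\text{if }c>0,\\ \Theta/2&\text{if }c=0,\end{cases}
\qquad h=\frac{8\eps}{\rho},\qquad
K=\frac{\sigma^2\rho}{h^3}=\begin{cases}\sigma^2/(8c^2\eps)&\text{if }c>0,\\ \sigma^2\Theta^4/(2^{13}\eps^3)&\text{if }c=0.\end{cases}
\end{equation}
In both cases $h\rho=8\eps$ and $c\rho\le h$. Let $\B$ be the closed ball of radius $\rho$ about the origin. If $c=0$ we take $\X=\B$. If $c>0$, then $\X$ may be any closed convex set containing $\B$, including the whole space. A problem is \emph{admissible} if it has such a feasible set and satisfies Assumptions~\ref{ass:f} and~\ref{ass:g} with the given constants.

\subsection{The effect of the bias}

The method stops moving as soon as one sampled gradient vanishes. If nonzero samples are rare, progress therefore requires a rare event in both objectives within the same batch.

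\begin{theorem}[\textbf{lower bound for adaptive schedules}]\label{th:bias}
There is an admissible problem with $n=1$, $m=2$, independent noise in the two objectives, and $u(x_0)\le8\eps$, for which the following holds. Let $\alpha_k$, $b_k$, and the decision to stop at $x_k$ depend in any way on the samples drawn before iteration $k$, and let $T<\infty$ be the number of iterations. If
\[
\E\Big[\sum_{k<T}\alpha_kb_k\Big]\;\le\;\frac{K}{128},
\]
then, with probability greater than $1/2$, every $x$ in the convex hull of $x_0,\ldots,x_T$ has $u(x)\ge2\eps$.
\end{theorem}

\begin{proof}
Let $f_1=f_2=f$ with $f(x)=hx+cx^2/2$, and let $x_0=0$. The minimizer of $f$ on $\X$ is $-\rho$, so $u(x)=f(x)-f(-\rho)$ and $u(x_0)\le h\rho=8\eps$. On $\B$ we have $0\le f'\le2h$.

Let $w_1,w_2$ be independent Bernoulli variables with mean $p=\min\{1,8h^2/\sigma^2\}$. Set $g_i(x,w)=f'(x)w_i/p$ for $x\in\B$, and $g_i(x,w)=f'(x)$ otherwise. These estimates are unbiased, and their variances sum to at most $8h^2(1-p)/p\le\sigma^2$.

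Suppose that $x_k\in\B$, and let $Z_i$ be the number of samples in batch $k$ with $w_i=1$. Given the past, $Z_1$ and $Z_2$ are independent with mean $b_kp$. They are nonnegative integers, so $\min\{Z_1,Z_2\}\le Z_1Z_2$. By~\eqref{steplength}, the conditional expectation of $|s_k|$ is at most
\[
\frac{2h\alpha_k}{b_kp}\,(b_kp)^2\;\le\;\frac{16h^3}{\sigma^2}\,\alpha_kb_k.
\]
Hence $\Lambda=\sum_{k<T}\mathbf 1_{\{x_k\in\B\}}|s_k|$ satisfies $\E[\Lambda]\le\rho/8$, and $\Lambda\le\rho/4$ with probability greater than $1/2$. On that event, induction shows that all iterates lie in $[-\rho/4,\rho/4]$. Every $x$ in this interval has $u(x)\ge-h\rho/4+h\rho-c\rho^2/2\ge h\rho/4=2\eps$.
\end{proof}

With stepsizes at most $C/L$, an expected gap $\eps$ therefore requires more than $LK/(128C)$ samples on average. This is so even if one returns an average of the iterates or the best of them.

The theorem also shows that the rates of Section~\ref{sec:rates} have the right exponents in the worst case. With $W=\sum_{j<k}\alpha_jb_j$, it gives for each $k$ a problem whose expected gap is at least of order $\sigma^2/(c^2W)$ if $c>0$, and $(\sigma^2\Theta^4/W)^{1/3}$ if $c=0$. In Theorem~\ref{th:dim}(a) with $b_k$ of order $k^q$, $W$ has order $k^q$. For the two convex schedules above, $W$ has order $k^{3/2}$ and $k^3$.

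\subsection{The effect of the variance}

Theorem~\ref{th:bias} leaves open that long steps could help, or that the extra cost disappears when the multi-gradient is unbiased. The next result rules out both for the last iterate.

\begin{theorem}[\textbf{lower bound for arbitrary stepsizes}]\label{th:variance}
Suppose that $\kappa\ge16$ if $c>0$, and that $\eps\le L\Theta^2/512$ if $c=0$. Consider any schedule of $T$ iterations, with arbitrary positive stepsizes, such that
\[
N=\sum_{k<T}b_k\;\le\;\frac{LK}{2048}.
\]
Then there is an admissible problem with $m=2$, $n\le2+N^3$, and $u(x_0)\le16\eps$, for which $u(x_T)\ge2\eps$ with probability greater than $1/2$. In this problem the stochastic multi-gradient is an unbiased estimate of $d(x)$, at every $x$ and for every batch size.
\end{theorem}

\begin{proof}
In both cases the first hypothesis says that $h\le L\rho/16$, or equivalently
\begin{equation}\label{room}
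\sqrt{4h\rho/L}\;\le\;\rho/2.
\end{equation}
Write $x=(v,z)\in\R\times\R^{n-1}$, and let
\[
f_1(x)=\frac c2v^2+\frac L2\|z\|^2,\qquad f_2(x)=hv+\frac c2\|x\|^2.
\]
These functions satisfy Assumption~\ref{ass:f}. We study the unconstrained iteration $x_{k+1}=x_k-\alpha_kg^k$ and show that it stays in $\B$ on the event of interest. On that event it coincides with both~\eqref{projected} and~\eqref{step}.

\emph{Preliminary estimates.} The point $y=(-\rho,0)\in\B$ has $f_1(y)\le h\rho/2$ and $f_2(y)\le-h\rho/2$. Since $f_2(x)\ge hv$, for $x\in\B$ we have
\begin{equation}\label{certificate}
|v|\le\rho/4\ \text{ and }\ f_1(x)\ge h\rho\quad\Longrightarrow\quad u(x)\ge h\rho/4=2\eps.
\end{equation}
For $x\in\B$ we also have $\|d(x)\|\le\|\nabla f_2(x)\|\le h+c\rho\le2h$. If $\lambda_1(x)>0$, then~\eqref{minnorm} gives $\nabla f_1(x)^\top d(x)\le4h^2$. Otherwise $d(x)=\nabla f_2(x)$, and $\nabla f_1(x)^\top d(x)=chv+2cf_1(x)\le h^2+2cf_1(x)$. By convexity of $f_1$, it follows that
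\begin{equation}\label{slow}
f_1(x-\alpha d(x))\;\ge\;(1-2c\alpha)f_1(x)-4h^2\alpha,\qquad x\in\B,\ \alpha>0.
\end{equation}
Let $H=\rho/(16h)$. Any collection of stepsizes with sum at most $H$ satisfies
\begin{equation}\label{budget}
2h\sum\alpha_k\le\frac\rho8,\qquad 4h^2\sum\alpha_k\le\frac{h\rho}{4},\qquad 2c\sum\alpha_k\le\frac18.
\end{equation}
In particular, every product of factors $1-2c\alpha_k$ over a part of that collection lies in $[7/8,1]$.

\emph{Case 1: $\sum_{k<T}\alpha_k\le H$.} Take $n=2$, exact gradients, and $x_0=(0,\sqrt{4h\rho/L})$. Then $u(x_0)\le f_1(x_0)=2h\rho=16\eps$. By~\eqref{room}, \eqref{budget}, and induction, $\|x_k-x_0\|\le\rho/8$ and $x_k\in\B$ for all $k\le T$. By~\eqref{slow} and~\eqref{budget}, $f_1(x_T)\ge\frac78\cdot2h\rho-h\rho/4\ge h\rho$. So~\eqref{certificate} applies to $x_T$.

\emph{Case 2: $\sum_{k<T}\alpha_k>H$.} Let $l$ be the largest index with $\sum_{k=l}^{T-1}\alpha_k>H$. The stepsizes with $l<k<T$ then satisfy~\eqref{budget}. Define $\tau>0$ by
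\begin{equation}\label{energy}
\tau^2\sum_{k=l}^{T-1}\frac{\alpha_k^2}{b_k}\;=\;\frac{4h\rho}{L}.
\end{equation}
The Cauchy--Schwarz inequality gives $H^2\le N\sum_{k=l}^{T-1}\alpha_k^2/b_k$. Therefore
\begin{equation}\label{tau}
2\tau^2\;\le\;\frac{8h\rho N}{LH^2}\;=\;\frac{2048\,h^3N}{L\rho}\;\le\;\sigma^2.
\end{equation}
Set $\tau_k=\tau$ for $k\ge l$ and $\tau_k=\eta$ for $k<l$, where $\eta\in(0,\tau]$ is chosen below.

Let $z=(z^0,\ldots,z^{T-1})$ consist of $T$ blocks of dimension $N^2$, so that $n=1+TN^2\le1+N^3$. Let $\nu(x)$ be the smallest $k\in\{0,\ldots,T\}$ such that $z^j=0$ for all $j\ge k$. Let $w$ be uniform on the $2N^2$ signed coordinate vectors of $\R^{N^2}$. Define $\xi(x,w)$ to be $\tau_{\nu(x)}w$ in block $\nu(x)$ and zero elsewhere, with $\xi=0$ if $\nu(x)=T$, and set
\[
g_i(x,w)=\nabla f_i(x)+\xi(x,w),\qquad i=1,2.
\]
Assumption~\ref{ass:g} holds by~\eqref{tau}. Both true gradients vanish in the blocks $j\ge\nu(x)$, so they are orthogonal to the noise. If $\xi_k$ denotes the batch average of the noise, the shortest convex combination of the sampled gradients is thus
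\[
g^k=d(x_k)+\xi_k.
\]
The same holds at any point and for any batch size, which proves the unbiasedness claim. We start at $x_0=0$, where $u(x_0)=0$.

Let $\mathcal E$ be the event that no two samples in the same batch use the same coordinate. Its complement has probability at most $\sum_kb_k(b_k-1)/(2N^2)<1/2$. From now on we work on $\mathcal E$. By induction, $\nu(x_k)=k$, and $\xi_k$ lies in block $k$ with $\|\xi_k\|^2=\tau_k^2/b_k>0$.

We first bound the iterates. Since $\|d(x)\|\le\|\nabla f_1(x)\|\le L\|x\|$, we have $\|x_{k+1}\|\le(1+L\alpha_k)\|x_k\|+\alpha_k\eta$ for $k<l$. As $x_0=0$, we can fix $\eta$, independently of the samples, so small that
\[
\|x_k\|\le\rho/8\quad(k\le l),\qquad\|x_l-\alpha_ld(x_l)\|\le\rho/8.
\]
For $l<k\le T$,
\[
x_k\;=\;\big(x_l-\alpha_ld(x_l)\big)-\sum_{j=l+1}^{k-1}\alpha_jd(x_j)-\sum_{j=l}^{k-1}\alpha_j\xi_j.
\]
If the earlier iterates lie in $\B$, the first sum has norm at most $\rho/8$ by~\eqref{budget}. The second sum has orthogonal terms and no $v$ component, and its norm is at most $\rho/2$ by~\eqref{energy} and~\eqref{room}. By induction, $x_k\in\B$ and $|v_k|\le\rho/4$ for all $k\le T$.

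It remains to bound $f_1(x_T)$ from below. The point $x_k-\alpha_kd(x_k)$ vanishes in block $k$, so
\[
f_1(x_{k+1})\;=\;f_1\big(x_k-\alpha_kd(x_k)\big)+\frac{L\tau^2\alpha_k^2}{2b_k},\qquad l\le k<T.
\]
We bound the first term by zero for $k=l$, and by~\eqref{slow} for $k>l$. Unrolling this recursion and using~\eqref{budget} and~\eqref{energy}, we find
\[
f_1(x_T)\;\ge\;\frac78\sum_{k=l}^{T-1}\frac{L\tau^2\alpha_k^2}{2b_k}-\frac{h\rho}{4}\;=\;\frac32\,h\rho.
\]
By~\eqref{certificate}, $u(x_T)\ge2\eps$ on $\mathcal E$.
\end{proof}

\subsection{The resulting sample complexity}

For a class of problems and starting points, let $N(\eps)$ be the least number of samples in a schedule for which Algorithm~\ref{alg} achieves $\E[u(x_T)]\le\eps$ on the whole class. The schedule may depend on $\eps$ and on the constants that define the class.

\begin{theorem}[\textbf{sample complexity of the SMG method}]\label{th:main}
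Consider problems with any $n$ and $m$ that satisfy Assumptions~\ref{ass:f} and~\ref{ass:g} with given $L$, $c$, and $\sigma$.
\begin{itemize}
\item[(a)] For the class with $c>0$ and $u(x_0)\le\bar u$, if $\kappa\ge16$ and $0<\eps\le\bar u/16$, then
\[
2^{-14}\,\frac{\kappa\sigma^2}{c\eps}\;\le\;N(\eps)\;\le\;88\,\frac{\kappa\sigma^2}{c\eps}+\Big\lceil2\kappa\log\frac{\bar u}{\eps}\Big\rceil.
\]
\item[(b)] For the class with $c=0$ and $\X$ of diameter at most $\Theta$, if $0<\eps\le L\Theta^2/512$, then
\[
2^{-24}\,\frac{L\sigma^2\Theta^4}{\eps^3}\;\le\;N(\eps)\;\le\;512\,\frac{L\sigma^2\Theta^4}{\eps^3}+\frac{8L\Theta^2}{\eps}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Corollary~\ref{cor:samples}. By~\eqref{params}, each lower bound equals $LK/2048$. For a schedule with at most that many samples, Theorem~\ref{th:variance} gives a member of the class with $\E[u(x_T)]>\eps$.
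\end{proof}

\section{Conclusions}\label{sec:conclusions}

Once constraints are handled in the subproblem, the last iterate of the SMG method converges in Pareto gap with no assumption on the weights. As $\eps\to0$, the best schedule needs a number of samples of order $\kappa\sigma^2/(c\eps)$ for strongly convex objectives and $L\sigma^2\Theta^4/\eps^3$ for convex ones. The bias of the multi-gradient is enough to force this cost for stepsizes of order $1/L$. The variance alone forces it for all stepsizes.

The lower bounds concern the SMG iteration and not problem~\eqref{problem}, for which a fixed weighted sum is cheaper. We do not claim that the additive terms in Theorem~\ref{th:main}, which do not involve $\sigma$, are optimal. The noise in Theorem~\ref{th:variance} is shared by the two objectives, is discontinuous in $x$, and is chosen after the schedule. It remains open whether long steps can help when the sample gradients are smooth, or when they are combined with averaging or adaptivity.

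\appendix
\section{Proof of Theorem~\ref{th:convex}}\label{app}

Fix a realization and $y\in\X$. For $l\le j\le k$, let
\[
r_j=\|x_j-y\|,\qquad A_j=\sum_{t=l}^{j-1}\alpha_t,\qquad B_j=r_l+\sqrt2\sum_{t=l}^{j-1}\alpha_t\delta_t.
\]
Let also $V=\sum_{t=l}^{k-1}\alpha_t\delta_t^2$ and $\gamma=\varphi(x_k,y)-V/3$. If $\gamma\le0$, then~\eqref{pathwise} holds. Suppose that $\gamma>0$. By~\eqref{rise} and~\eqref{shift}, $\varphi(x_j,y)\ge\gamma$ for $l\le j\le k$. We claim that
\begin{equation}\label{induction}
r_j^2+2\gamma A_j\;\le\;B_j^2,\qquad l\le j\le k.
\end{equation}
This is an equality for $j=l$. If it holds for some $j<k$, then $r_j\le B_j$, and~\eqref{fejer} gives
\[
r_{j+1}^2+2\gamma A_{j+1}\;\le\;\big(r_j+\sqrt2\alpha_j\delta_j\big)^2+2\gamma A_j\;\le\;B_j^2+2\sqrt2\,\alpha_j\delta_jB_j+2\alpha_j^2\delta_j^2\;=\;B_{j+1}^2.
\]
This proves~\eqref{induction}. By the Cauchy--Schwarz inequality, $B_k\le r_l+\sqrt{2A_kV}$, and so $2\gamma A_k\le2r_l^2+4A_kV$. Therefore
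\[
\varphi(x_k,y)\;=\;\gamma+\frac V3\;\le\;\frac{r_l^2}{A_k}+\frac73V,
\]
which implies~\eqref{pathwise}. To obtain~\eqref{convexrate}, bound $r_l$ by $\Theta$, take the supremum over $y$, and then take expectations. \qed

\small
\begin{thebibliography}{99}

\bibitem{AltschulerParrilo}
J.~M. Altschuler and P.~A. Parrilo.
\newblock Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization.
\newblock arXiv:2309.16530, 2023.

\bibitem{Arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
\newblock Lower bounds for non-convex stochastic optimization.
\newblock {\em Math. Program.}, 199:165--214, 2023.

\bibitem{Byrd}
R.~H. Byrd, G.~M. Chin, J.~Nocedal, and Y.~Wu.
\newblock Sample size selection in optimization methods for machine learning.
\newblock {\em Math. Program.}, 134:127--155, 2012.

\bibitem{Chen2026}
L.~Chen.
\newblock Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI.
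\newblock arXiv:2607.18174, 2026.

\bibitem{ChenThreeWay}
L.~Chen, H.~Fernando, Y.~Ying, and T.~Chen.
\newblock Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance.
\newblock {\em J. Mach. Learn. Res.}, 25, 2024. arXiv:2305.20057.

\bibitem{Desideri}
J.~A. D\'esid\'eri.
\newblock Multiple-gradient descent algorithm (MGDA) for multiobjective optimization.
\newblock {\em C. R. Math. Acad. Sci. Paris}, 350:313--318, 2012.

\bibitem{Fernando}
H.~Fernando, H.~Shen, M.~Liu, S.~Chaudhury, K.~Murugesan, and T.~Chen.
\newblock Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach.
\newblock arXiv:2210.12624, 2022.

\bibitem{FliegeSvaiter}
J.~Fliege and B.~F. Svaiter.
\newblock Steepest descent methods for multicriteria optimization.
\newblock {\em Math. Methods Oper. Res.}, 51:479--494, 2000.

\bibitem{FliegeVazVicente}
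J.~Fliege, A.~I.~F. Vaz, and L.~N. Vicente.
\newblock Complexity of gradient descent for multiobjective optimization.
\newblock {\em Optim. Methods Softw.}, 34:949--959, 2019.

\bibitem{FriedlanderSchmidt}
M.~P. Friedlander and M.~Schmidt.
\newblock Hybrid deterministic-stochastic methods for data fitting.
\newblock {\em SIAM J. Sci. Comput.}, 34:A1380--A1405, 2012.

\bibitem{DrummondIusem}
L.~M. Gra\~na Drummond and A.~N. Iusem.
\newblock A projected gradient method for vector optimization problems.
\newblock {\em Comput. Optim. Appl.}, 28:5--29, 2004.

\bibitem{HuangChen}
C.~Huang and L.~Chen.
\newblock Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update.
\newblock arXiv:2607.15412, 2026.

\bibitem{Lan}
G.~Lan.
\newblock {\em First-order and Stochastic Optimization Methods for Machine Learning}.
\newblock Springer, Cham, 2020.

\bibitem{LiWangChen}
Y.~Li, L.~Wang, and X.~Chen.
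\newblock An adaptive projected-gradient algorithm for sample-average approximations of stochastic multi-objective optimization.
\newblock arXiv:2609.02722, 2026.

\bibitem{LiuVicente}
S.~Liu and L.~N. Vicente.
\newblock The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning.
\newblock {\em Ann. Oper. Res.}, 339:1119--1148, 2024. Results are numbered as in arXiv:1907.04472.

\bibitem{Mercier}
Q.~Mercier, F.~Poirion, and J.~A. D\'esid\'eri.
\newblock A stochastic multiple gradient descent algorithm.
\newblock {\em European J. Oper. Res.}, 271:808--817, 2018.

\bibitem{SchmidtLeRouxBach}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
\newblock Convergence rates of inexact proximal-gradient methods for convex optimization.
\newblock In {\em Advances in Neural Information Processing Systems}, 2011.

\bibitem{Svaiter}
B.~F. Svaiter.
\newblock The multiobjective steepest descent direction is not Lipschitz continuous, but is H\"older continuous.
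\newblock {\em Oper. Res. Lett.}, 46:430--433, 2018.

\bibitem{TanabeRates}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
\newblock Convergence rates analysis of a multiobjective proximal gradient method.
\newblock {\em Optim. Lett.}, 17:333--350, 2023.

\bibitem{TanabeMerit}
H.~Tanabe, E.~H. Fukuda, and N.~Yamashita.
\newblock New merit functions for multiobjective optimization and their properties.
\newblock {\em Optimization}, 73, 2024.

\bibitem{Yang}
L.~Yang.
\newblock A per-objective adaptive sampling algorithm for finite-sum multiobjective optimization.
\newblock arXiv:2612.38561, 2026.

\bibitem{Zhou}
S.~Zhou, W.~Zhang, J.~Jiang, W.~Zhong, J.~Gu, and W.~Zhu.
\newblock On the convergence of stochastic multi-objective gradient manipulation and beyond.
\newblock In {\em Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}

\end{document}
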